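\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title[Strictly weak consensus]{Strictly weak consensus in mixed Hegselmann-Krause dynamics on infinite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An opinion model is in strictly weak consensus if any two individuals approach each other although their opinions do not converge. H\"aggstr\"om and Hirscher asked whether this can happen in the Deffuant model with independent and identically distributed initial opinions on a graph of bounded degree. We show that it can. For every rate $\mu\in(0,1/2]$ and every confidence threshold $\epsilon\in[9/10,1)$, we construct a three-point distribution on $[0,1]$ and a graph of bounded degree and linear growth on which strictly weak consensus holds almost surely. For the synchronous Hegselmann-Krause model, we prove the same for every $\epsilon\in(1/2,1)$, with another three-point distribution, on a subgraph of the ladder.
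\end{abstract}

\maketitle

\section{Introduction}
In the Hegselmann-Krause (HK) model~\cite{HK} and the Deffuant model~\cite{DNAW}, individuals average their opinions with those of their neighbors, but ignore opinions farther away than a confidence threshold $\epsilon$. The author in~\cite{mHK,mHK2} placed both models in one family, the mixed HK model, which has a group interaction and a pair interaction. The sequel~\cite{inf} moves to infinite graphs and seeks conditions for two properties: that any two individuals approach each other, and that each opinion converges. On a finite graph, the synchronous HK model and the Deffuant model always have the second property~\cite{Lorenz}. We ask whether the first implies the second on an infinite graph.

Let the \emph{social graph} $G$ be infinite, connected and of bounded degree, and let $x_i(t)\in[0,1]$ be the opinion of vertex $i$ at time $t$. The initial opinions are independent and identically distributed (i.i.d.). An edge $(i,j)$ is \emph{open} if $|x_i-x_j|\le\epsilon$ and \emph{blocked} otherwise. An update of the mixed HK model replaces $x_i$ by
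\begin{equation}\label{eq:model}
\alpha_ix_i+\frac{1-\alpha_i}{|\mathscr N_i|}\sum_{j\in\mathscr N_i}x_j,
\end{equation}
where $\alpha_i$ is the degree of stubbornness and $\mathscr N_i$ consists of $i$ and its neighbors along the open edges selected for the update. We study the basic example of each interaction.
\begin{itemize}
\item In the \emph{synchronous HK model}, all edges are selected at each integer time and $\alpha_i=0$.
\item In the \emph{Deffuant model} with rate $\mu\in(0,1/2]$, one edge $(i,j)$ is selected at a time and $\alpha_i=\alpha_j=1-2\mu$. If the edge is open, the update is the \emph{averaging move}
$$(x_i,x_j)\longmapsto\big(x_i+\mu(x_j-x_i),\ x_j+\mu(x_i-x_j)\big).$$
While~\cite{inf} selects edges in discrete time, we follow~\cite{Lanchier,Hag,HH}: edges are selected at the rings of independent Poisson clocks of rate one.
\end{itemize}
There is \emph{weak consensus} if $x_i(t)-x_j(t)\to0$ for all $i,j$, and \emph{asymptotic stability} if every $x_i(t)$ converges. Weak consensus without asymptotic stability is \emph{strictly weak consensus}.

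For the Deffuant model on $\Z$ with uniform initial opinions, the author in~\cite{Lanchier} proved that the critical threshold is $1/2$, and the author in~\cite{Hag} proved that all opinions converge to $1/2$ above it. The authors in~\cite{HH} treated general distributions on $\Z$ and obtained weak consensus on $\Z^d$ for uniform opinions and $\epsilon>3/4$. After their Definition~1, they posed the problem of whether strictly weak consensus can occur for some graph and some initial distribution.

Without a confidence threshold, the known results point to a negative answer. On every graph as above, bounded i.i.d.\ opinions converge to their mean in $L^2$~\cite{GV} and, for $\mu=1/2$, almost surely~\cite{EPP}. The closest examples of nonconvergence change the setting. The compass model in~\cite{GHH} has strictly weak consensus in mean, but its opinions lie on a circle. The examples for the asynchronous DeGroot dynamics in~\cite{EPP2} use unbounded degrees or specially chosen initial opinions. To our knowledge, no example was known in the setting of~\cite{HH}.

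\section{Main results}
Our first result solves the problem in~\cite{HH}. A graph has \emph{linear growth} if the ball of radius $r$ about a fixed vertex has $O(r)$ vertices.

\begin{theorem}\label{Thm:pair}
Let $\mu\in(0,1/2]$ and $\epsilon\in[9/10,1)$. There are $m\in(1/2,\epsilon)$, a distribution with support $\{0,m,1\}$ and mean $m$, and an infinite connected graph of bounded degree and linear growth, such that the Deffuant model with i.i.d.\ initial opinions from this distribution almost surely satisfies, for all vertices $i$ and $j$,
$$\lim_{t\to\infty}|x_i(t)-x_j(t)|=0,$$
$$\liminf_{t\to\infty}|x_i(t)-m|=0\quad\hbox{and}\quad\limsup_{t\to\infty}|x_i(t)-m|\ge\frac{\epsilon-m}{2}.$$
\end{theorem}

The threshold has no effect when $\epsilon=1$. Thus the convergence theorem in~\cite{EPP} does not extend to any threshold below the range of the opinions, however close to it. For group interaction, the graph can be much simpler.

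\begin{theorem}\label{Thm:group}
There is an infinite connected subgraph of the ladder $\Z\times\{0,1\}$ with the following property. Let $1/2<c<\epsilon<1$, and let the initial opinions be i.i.d., equal to $0$, $c$ and $1$ with probabilities $p/2$, $1-p$ and $p/2$. If $p>0$ is small enough in terms of $c$ and $\epsilon$, then almost surely the synchronous HK model has weak consensus and no opinion converges.
\end{theorem}

Neither theorem covers uniform initial opinions or vertex-transitive graphs.

Theorem~\ref{Thm:group} exploits the fact that group interaction does not conserve the mean opinion. The Deffuant model does conserve it, so a large region can stay above the mean only by keeping low opinions behind blocked edges. Yet weak consensus requires all these edges to open eventually. We attach larger and larger finite graphs, called reservoirs, to a ray. A reservoir is an expander with many leaves and a few stars. The stars push the expander slightly above $\epsilon$. This cuts off the leaves with opinion $0$, and the other leaves then keep the expander above $\epsilon$ long enough to move the origin away from $m$. Later, the next stretch of the ray brings the whole reservoir back to $m$.

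\section{Properties of the model}
Up to Lemma~\ref{smoothing}, we consider the Deffuant model with fixed $\mu\in(0,1/2]$ and $\epsilon\in[9/10,1)$. The \emph{drift} of a function of the opinions is the sum, over all edges, of the change that a ring would cause. For a closed interval $I$ and a vertex set $A$, let
$$d_I(x)=\operatorname{dist}(x,I)\quad\hbox{and}\quad D_I(A)=\sum_{\text{open edges }(i,j)\text{ in }A}\big|[x_i,x_j]\setminus I\big|^2,$$
where $[x_i,x_j]$ is the segment between the two opinions and $|\cdot|$ is length. The first lemma is a truncated form of the energy argument in~\cite{Hag,HH}.

\begin{lemma}[energy]\label{energy}
(a) An averaging move on $(i,j)$ does not increase $\varphi(x_i)+\varphi(x_j)$ for convex $\varphi$. It decreases $d_I(x_i)^2+d_I(x_j)^2$ by at least $\mu|[x_i,x_j]\setminus I|^2$.

(b) If $g$ is $\Lambda$-Lipschitz, constant on $I$, and constant on $[0,1-\epsilon]\cup[\epsilon,1]$, then the sum of $(g(x_i)-g(x_j))^2$ over all edges in $A$ is at most $\Lambda^2D_I(A)$.
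\end{lemma}

\begin{proof}
The first claim is Jensen's inequality. For opinions $x<y$, the decrease in (a) equals
$$2\int_{[x,y]\setminus I}\min\{z-x,y-z,\mu(y-x)\}\,dz\ge4\mu\int_{[x,y]\setminus I}\min\{z-x,y-z\}\,dz.$$
The integral of $\min\{z-x,y-z\}$ over a subset of $[x,y]$ of length $u$ is at least $u^2/4$. For (b), both ends of a blocked edge have opinions outside $[1-\epsilon,\epsilon]$, so blocked edges contribute nothing.
\end{proof}

We need two known facts on arbitrary sequences of averaging moves. Part (a) is due to~\cite{tea} for $\mu=1/2$ and is \cite[Theorem 2.1]{GV} in general. Part (b) is \cite[Lemma 6.3]{Hag}, after a shift of the opinions and with a weaker constant.

\begin{lemma}[\cite{tea,GV,Hag}]\label{known}
(a) On any graph, start with value $1$ at $i$ and $0$ elsewhere. After any finite sequence of averaging moves, the value at $j$ is at most $1/(1+\operatorname{dist}(i,j))$.

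(b) Call $v\in\Z$ \emph{$\gamma$-flat} if the mean initial value on every finite interval containing $v$ is within $\gamma$ of $m$. After any finite sequence of averaging moves, the value at such a vertex is within $8\gamma$ of $m$.
\end{lemma}

Both apply to the Deffuant model, since an opinion at a given time depends on finitely many rings.

Let $p=1/100$. Given $\sigma>0$, put $m=\epsilon-\sigma$ and $q=p(1-m)$. The initial opinions are distributed as a variable $X$ that equals $0$, $m$ and $1$ with probabilities $q$, $1-p$ and $pm$. Then $\E X=m$. Blocked edges give the center of a star a temporary upward bias.

\begin{lemma}[bias of a star]\label{star}
There are $b\in(0,1)$, $\tau\in(0,b/100]$ and an integer $J$, depending only on $\epsilon$ and $\mu$, such that for $0<\sigma<\mu(1-\epsilon)$ the center of an isolated star with $J$ edges has expected opinion at least $m+3b/2$ throughout $[\tau,2\tau]$.
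\end{lemma}

\begin{proof}
Let $Y_0$ be a copy of $X$, and obtain $Y_{r+1}$ by updating $Y_r$ with a new independent copy of $X$. Then $\E Y_{r+1}=\E Y_r+\mu\E F(Y_r)$, where
$$F(x)=m-x+qx\one\{x>\epsilon\}-pm(1-x)\one\{x<1-\epsilon\}.$$
By symmetry, $\E F(Y_0)=0$ and $\E Y_1=m$. The first update has an effect only if exactly one of the two opinions is $m$. The pairs $(1,m)$ and $(m,1)$ give two values above $\epsilon$ with sum $1+m$. They raise $\E[Y\one\{Y>\epsilon\}]$ by $pm^2(1-p)$. The pairs $(0,m)$ and $(m,0)$ give two values with sum $m$. They raise $\E[(1-Y)\one\{Y<1-\epsilon\}]$ by at most $q(1-p)(1-m)$. Hence
$$\E F(Y_1)\ge pqm(1-p)(2m-1),$$
which is bounded below by a positive number independent of $\sigma$.

After a Poisson number of updates with mean $u\le1$, the expected opinion is $m+\mu\E F(Y_1)u^2/2+O(u^3)$. So there are $u_0\le1/2$ and $b>0$ such that it is at least $m+2b$ for $u\in[u_0,2u_0]$. The center of the star follows this chain up to time $u/J$ unless some edge rings twice, which has probability at most $1/J$. Take $J\ge100/b$ and $\tau=u_0/J$.
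\end{proof}

We now construct the graph. Put $q_0=p(1-\epsilon)\le q$, choose a rational $\eta>0$ with $\eta(J+1)\le\mu q_0/100$, and set
$$\sigma=\frac{\eta b}{10},\qquad\xi=\frac{q_0}{100},\qquad K=\frac{100}{\mu\xi^2\sigma^2}.$$
This fixes the initial distribution. Next choose an integer $M$ with $\eta M\in\Z$, then an even integer $\Delta$, and then a perfect square $L_1$, each sufficiently large in terms of all previous choices. Let $L_{k+1}=L_k^{100}$. At level $k$ we write
$$L=L_k,\qquad t_k=\sqrt L,\qquad n=\lceil KL/M\rceil\le L/20,\qquad N=Mn\ge KL.$$

The \emph{core} $C_k$ is a $\Delta$-regular graph on $n$ vertices whose nontrivial adjacency eigenvalues are at most $3\sqrt\Delta$ in absolute value. Such graphs exist for all large $n$ by~\cite{Friedman}. The core is connected, and its adjacency matrix $\mathbf A$ satisfies
\begin{equation}\label{eq:mix}
\langle f,\mathbf Af\rangle\le\frac\Delta n\Big(\sum_if_i\Big)^2+3\sqrt\Delta\sum_if_i^2 .
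\end{equation}
Join each core vertex to $M$ new vertices, called \emph{leaves}, and to the centers of $\eta M$ new stars with $J$ edges each. These joining edges are \emph{pendant}. The result is the \emph{reservoir} $R_k$. It has $N$ leaves, not counting vertices of stars, and at most $2N$ vertices.

The graph $G$ consists of the ray $\{0,1,2,\dots\}$ and all reservoirs, with one edge, the \emph{link}, from the ray vertex $L_k$ to a vertex of $C_k$. It has bounded degree and linear growth. The \emph{height} of ray vertex $i$ is $i$, and all vertices of $R_k$ have height $L_k$.

We say that an event holds \emph{with high probability} if it fails with probability $O(L^{-c})$ for some $c>0$. These bounds are summable in $k$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$ with all parameters fixed. The positive constants $c$ and $C$ may depend on all parameters, whereas $C_\mu$ depends only on $\mu$. All three may change from line to line. The next lemma collects standard estimates.

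\begin{lemma}\label{standard}
(a) Let $Y$ be an adapted increasing process that starts at $0$ and jumps only at rings, by at most $1$. Let $\tilde Y$ be its compensator. With high probability, $Y\le2\tilde Y+\sqrt L$ and $\tilde Y\le2Y+2\sqrt L$ at all times.

(b) Let $\kappa>0$, and let $u$ be a function of the opinions with jumps at most $1/n$ at total rate $O(n)$. With high probability the following holds for all $[s,t]\subset[0,L_{k+1}]$, all $u_0\in\mathbb R$ and all functions $f\ge0$. If the drift of $u$ is at least $\kappa(u_0-u)-f$ on $[s,t)$, then
$$u(t)\ge u_0+(u(s)-u_0)e^{-\kappa(t-s)}-\int_s^tf-o(1).$$

(c) The probability that $\ell$ given consecutive edges ring in order during a given time interval of length $\ell/2$ is at most $e^{-c\ell}$.
\end{lemma}

\begin{proof}
For (a), apply the maximal inequality to the supermartingales $\exp(Y-2\tilde Y)$ and $\exp(\tilde Y/2-Y)$. For (b), the martingale part of $u$ oscillates by more than $n^{-1/3}$ on a unit time interval with probability at most $Ce^{-cn^{1/3}}$. Take a union bound over $L_{k+1}$ intervals and solve the linear differential inequality, integrating the martingale term by parts. Part (c) is a Poisson tail bound.
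\end{proof}

Let $G^k$ be the ray together with $R_1,\dots,R_k$. The \emph{$k$th process} is the Deffuant model on $G^k$ with the same clocks and initial opinions as on $G$, except that ray vertices beyond $L_{k+1}$ start at $m$. By Lemma~\ref{standard}(c), with high probability it agrees with the model on $G$ at heights up to $L_{k+1}/3$ until time $L_{k+1}/4$. Lemmas~\ref{calm}--\ref{hot} concern the $k$th process. We first show that the ray resets all earlier reservoirs.

\begin{lemma}[return to the mean]\label{calm}
Fix $\delta\in(0,\sigma)$. With high probability, $|x_i(t_k)-m|\le\delta$ for all $i$ whose height differs from $L$ by more than $L^{2/3}$.
\end{lemma}

\begin{proof}
Consider first the model on $\Z$ with i.i.d.\ opinions on $[0,\Lambda]$, where $\Lambda\le L_{k+1}$, and opinion $m$ elsewhere. We claim that with high probability all opinions are within $\delta/2$ of $m$ at time $t_0=L^{1/100}$, and therefore at all later times.

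Let $\gamma=\delta/32$ and $r=\lceil\log^2L\rceil$. By Hoeffding's inequality, with high probability every interval of length at least $r$ has mean within $\gamma$ of $m$. On this event, flatness is decided by the intervals shorter than $r$, and all vertices outside $[-r,\Lambda+r]$ are $\gamma$-flat. Each vertex is $\gamma$-flat with probability at least $c$: require all opinions within a large fixed distance to equal $m$, and apply Hoeffding's inequality to the longer intervals. The conditions on intervals shorter than $r$ are independent for vertices more than $2r$ apart. So with high probability consecutive $\gamma$-flat vertices are at most $\ell=\log^5L$ apart.

Condition on such initial opinions. Let $I=[m-\delta/4,m+\delta/4]$ and $g=\min(d_I,\sigma/2)$, so that $g\ge\sigma d_I/2$. Let $V$ be the sum of $d_I(x_i)^2$ over the segment between two consecutive flat vertices. By Lemma~\ref{known}(b), $d_I$ vanishes at both ends at all times. By Lemma~\ref{energy} and the Cauchy-Schwarz inequality, the drift of $V$ is at most $-cV/\ell^2$. Thus $\E V(t_0)\le\ell e^{-ct_0/\ell^2}$, and a union bound proves the claim.

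Now consider the $(k-1)$th process, and redefine $I=[m-\delta/2,m+\delta/2]$ and $g=\min(d_I,\sigma/2)$. Since $L_{k-1}=t_0$, the claim and Lemma~\ref{standard}(c) give $\sum_id_I(x_i)\le B:=Ct_0$ at time $t_0$ with high probability. Condition on this bound, which persists by Lemma~\ref{energy}(a). We use Nash's argument in the form of \cite[Lemma 2.1]{EPP}. Let $g^*=\max_ig(x_i)$. If $g^*>0$, a path of length at most $2B/g^*$ leads from a maximizer to a vertex with $g\le g^*/2$. Moreover, $V:=\sum_id_I(x_i)^2\le2Bg^*/\sigma$. Hence
$$D_I(G^{k-1})\ge\frac{(g^*)^3}{8B}\ge\frac{cV^3}{B^4}.$$
By Jensen's inequality, $\frac d{dt}\E V\le-c(\E V)^3/B^4$. So $\E V(t_k)\le CB^2/\sqrt{t_k}=O(L^{-1/5})$, and with high probability all opinions are within $\delta$ of $m$ at time $t_k$.

By Lemma~\ref{standard}(c), with high probability the $k$th process at time $t_k$ agrees with the $(k-1)$th process below height $L-L^{2/3}$, and with the model on $\Z$ above height $L+L^{2/3}$.
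\end{proof}

From now on, $\delta=\sigma/10$ and $I=[m-\delta,m+\delta]$. With high probability, the link of $R_k$ rings $o(N)$ times before $t_k$, and at time $t_k$ only $o(N)$ vertices outside $R_k$ have opinions outside $I$. Apply Lemma~\ref{energy}(a) on $R_k$ before $t_k$ and on $G^k$ afterward. For the sum of $d_I^2$, Lemma~\ref{standard}(a) then gives, with high probability,
\begin{equation}\label{eq:budget}
\int_0^{t_k}D_I(R_k)\,dt+\int_{t_k}^\infty D_I(G^k)\,dt\le\frac{5N}\mu .
\end{equation}
In the same way, the sum of $d_I$ over $R_k$ never exceeds $2pN+o(N)$.

Let $a$, $\bar y$ and $\bar c$ be the mean opinions of the core, the leaves and the star centers of $R_k$. The last bound gives $\bar y\ge0.86$ at all times. Call a core vertex \emph{low} if its opinion is below $1/8$ and \emph{middle} if its opinion is in $[1/8,2/3)$. Let $z$ be the fraction of core vertices that are low. Let $H$ be the number of leaves with opinion $0$ whose core neighbor is above $\epsilon$.

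All core vertices carry the same numbers of leaves and stars. Also, if the core end of a blocked pendant edge has the smaller opinion, then it is low. Therefore
\begin{equation}\label{eq:drift}
\hbox{drift of }a\ \ge\ \mu M\Big[\bar y-a+\eta(\bar c-a)+\frac{\epsilon H}N-2z\Big]-\frac\mu n .
\end{equation}
As long as $z\le1/100$, this is at least $\mu M(0.83-a)$. Since $a(0)=m+o(1)$, Lemma~\ref{standard}(b) shows that with high probability
\begin{equation}\label{eq:crude}
a\ge4/5\quad\hbox{on }[0,L_{k+1}],\hbox{ up to the first time that }z>1/100 .
\end{equation}
The next lemma shows that low opinions nearly disappear from the core and cannot travel far along the ray.

\begin{lemma}[confinement of low opinions]\label{low}
With high probability the following hold.

(a) There are increasing sets $S(t)\subset C_k$, $\tau\le t\le L_{k+1}$, such that $S(t)$ contains all low vertices, $|S(t)|\le2M^{-4}n$, and each core vertex outside $S(t)$ has fewer than $M^{-2}\Delta$ neighbors in $S(t)$.

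(b) During $[t_k,L_{k+1}]$, all edges with both heights outside $(L/2,2L)$ are open.
\end{lemma}

\begin{proof}
Let $I'=[1/3,1]$ and $w=d_{I'}$. If $a\ge4/5$, then at most $4n/5$ core opinions are below $3/4$. For $f$ supported on these vertices, \eqref{eq:mix} shows that the sum of $(f_i-f_j)^2$ over core edges is at least $\Delta\sum_if_i^2/10$. We apply this and Lemma~\ref{energy}(b) to two trapezoidal functions of the opinion. The first is $1$ on $[1/8,2/3]$ and $0$ outside $(1/10,3/4)$. The second is $1$ on $[1/8,1/4]$ and $0$ outside $(1/10,1/3)$. Let $n_{\rm mid}$ be the number of middle vertices and $n'$ the number of core opinions in $[1/8,1/4]$. We obtain
\begin{equation}\label{eq:gap}
\Delta\,n_{\rm mid}\le C_\mu D_I(C_k),\qquad\Delta\,n'\le C_\mu D_{I'}(C_k)\qquad\hbox{whenever }a\ge4/5 .
\end{equation}
By \eqref{eq:budget}, the integral of $n_{\rm mid}$ over all such times is at most $C_\mu Mn/\Delta$.

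\emph{Up to time $\tau$.} Call a core vertex typical if at least $M/2$ of its leaves start at $m$ and have no ring in $[0,\tau]$. With high probability, the fraction of other core vertices is at most $2e^{-M/8}$. Let $W=\sum_{i\in C_k}w(x_i)$. Core edges do not increase $W$. The other edges at a core vertex $i$ contribute as follows.
\begin{itemize}
\item If $x_i\ge2/3$, then $w(x_i)$ is zero before and after a ring.
\item If $i$ is low and typical, then at least $M/2$ edges would each decrease $w(x_i)$ by at least $\mu/3$. At most $M$ others would each increase it by at most $\mu/8$. The contribution is at most $-\mu M/24\le-\mu Mw(x_i)/8$.
\item In all other cases the contribution is at most $M-\mu Mw(x_i)/8$.
\end{itemize}
As long as $a\ge4/5$, Lemma~\ref{standard}(b) applied to $-W/n$ gives
$$\frac{W(t)}n\le\frac q3e^{-\mu Mt/8}+C_\mu e^{-M/8}+\frac{C_\mu M^2}\Delta+o(1),\qquad t\le\tau .$$
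Since $z\le5W/n$, this and \eqref{eq:crude} keep $z$ below $1/200$ on $[0,\tau]$. By the choice of $M$ and $\Delta$, we also get $W(\tau)\le M^{-5}n$.

\emph{After time $\tau$.} We use a closure argument familiar from bootstrap percolation. Let $S(t)$ be obtained from the seeds present at time $t$ by repeatedly adding any core vertex with at least $M^{-2}\Delta$ neighbors in the set. Here the \emph{seeds} are the vertices that are low at time $\tau$ and those that later become low while outside $S$. Let $A(t)$ be their number. We work up to the first time that $A>M^{-4}n$.

Before that time, $|S|\le2A$. Otherwise the closure would pass through a set with $2A$ vertices and at least $AM^{-2}\Delta$ edges. Then \eqref{eq:mix} would give $M^{-2}\le2M^{-4}+3/\sqrt\Delta$, which is false. In particular, \eqref{eq:crude} and \eqref{eq:gap} apply.

Let $\Omega(t)$ consist of the core, the leaves and stars attached to $S(t)$, and, if $t\ge t_k$, all vertices outside $R_k$. The sums of $w$ and of $w^2$ over $\Omega$ can increase only in the following ways:
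\begin{itemize}
\item by at most $2M$ when a vertex joins $S$;
\item by at most $1$ when a pendant edge at a middle vertex rings;
\item by $o(n)$ in total, through the link before $t_k$ and the enlargement at $t_k$.
\end{itemize}
We count the rings in the second case by Lemma~\ref{standard}(a). For either sum, its value at time $\tau$ plus all its increases up to time $t$ is then at most
$$B(t)=M^{-5}n+4MA(t)+C_\mu M^2n/\Delta+o(n).$$
Hence Lemmas~\ref{energy}(a) and~\ref{standard}(a) give $\int_\tau^tD_{I'}(C_k)\le C_\mu B(t)+o(n)$.

A vertex outside $S$ can become low only if its opinion is at most $1/4$ and it interacts with an opinion below $1/8$. By \eqref{eq:gap}, seeds therefore appear at rate at most
$$(M^{-2}\Delta+2M)\,n'\le C_\mu M^{-2}D_{I'}(C_k).$$
Using Lemma~\ref{standard}(a) once more, we get
$$A(t)\le5M^{-5}n+C_\mu M^{-2}B(t)+o(n).$$
By the choice of $M$ and $\Delta$, this implies $A(t)\le10M^{-5}n$ and $B(t)\le n$. Since $A$ jumps by at most two, it does not exceed $M^{-4}n$ by time $L_{k+1}$. This proves (a).

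After time $t_k$, convexity shows that the vector $(w(x_i)\one\{i\in\Omega\})_i$ is dominated by a vector that evolves by averaging moves and by the additions listed above. Its mass at time $t_k$ and the later additions total at most $n$. By Lemma~\ref{calm}, all this mass is placed at heights within $L^{2/3}$ of $L$. By linearity and Lemma~\ref{known}(a), $w(x_i)\le3n/L<1/5$ at heights outside $(L/2,2L)$. These opinions exceed $1/10\ge1-\epsilon$, which proves (b).
\end{proof}

We can now show that a reservoir moves the origin of the ray away from $m$. Let $T=\xi^2N^2$.

\begin{lemma}[departure from the mean]\label{hot}
With high probability, $a>\epsilon$ throughout $[2\tau,T]$, and $|x_0(t)-m|>\sigma/2$ for some $t\in[t_k,T]$.
\end{lemma}

\begin{proof}
Each assertion below holds with high probability.

\emph{The stars lift the core.} By time $2\tau$ there are at most $3\tau\eta N$ rings of edges between the core and the stars. Apart from these rings and those of the link, the total opinion of the core and the leaves is conserved. So $\bar y\ge m-3\tau\eta-1/M-o(1)$ on $[0,2\tau]$.

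All but a fraction $3\tau$ of the stars agree with independent isolated stars until time $2\tau$. For isolated stars, the law of large numbers holds uniformly on $[\tau,2\tau]$: use Chebyshev's inequality at $N^{1/3}$ equally spaced times and count the rings between them. Thus Lemma~\ref{star} gives $\bar c\ge m+b$ on $[\tau,2\tau]$. On this interval, \eqref{eq:drift} and Lemma~\ref{low}(a) show that the drift of $a$ is at least $\mu M(1+\eta)(m+5\sigma-a)$. Since $M$ is large, Lemma~\ref{standard}(b) gives $a(2\tau)\ge m+4\sigma$.

\emph{Little is lost to the ray.} Let $\ell=\lceil\xi N\rceil$. Let $\rho$ equal $1$ up to height $2L$, decrease linearly on $[2L,2L+\ell]$, and vanish beyond. By Lemma~\ref{low}(b), the drift of $\sum_i\rho_ix_i$ on $[t_k,T]$ telescopes to $\mu(x_{2L+\ell}-x_{2L})/\ell$. The martingale part has variance at most $T/\ell$. So this sum changes by at most $\xi N+o(N)$ on $[t_k,T]$. Vertices outside $R_k$ contribute between $0$ and $3L+\ell$ to it, and the link rings $o(N)$ times before $t_k$. Consequently, on $[0,T]$,
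\begin{equation}\label{eq:leaves}
\bar y\ge m-\frac1M-\eta(J+1)-\frac3K-2\xi-o(1)\ge m-\frac q{10}.
\end{equation}

\emph{The zeros stay cut off.} We work from time $2\tau$ up to $T$ or the first time that $a<m+2\sigma$. Let $U$ be the set of core vertices outside $S$ with opinion at most $\epsilon$, and let $h(x)=\operatorname{sign}(x-m)\,d_I(x)$. The mean $\bar h$ of $h(x_i)$ over $C_k\setminus S$ is at least $2\sigma-\delta-|S|/n\ge3\sigma/2$, whereas $h\le\sigma$ on $U$. All edges in $C_k\setminus S$ are open, and this subgraph has minimum degree at least $(1-M^{-2})\Delta$. Applying \eqref{eq:mix} to $h(x_i)-\bar h$, extended by zero on $S$, we obtain
$$\frac{\sigma^2}4|U|\le\sum_{i\in C_k\setminus S}(h(x_i)-\bar h)^2\le\frac2\Delta D_I(C_k).$$
So \eqref{eq:budget} gives $\int|U|\,dt\le C_\mu N/(\sigma^2\Delta)$.

At time $2\tau$, at least $3qN/4$ leaves have opinion $0$. Such a leaf changes its opinion only at a ring when its core neighbor is in $S\cup U$. At most $2M^{-4}N$ leaves are attached to $S$. By Lemma~\ref{standard}(a), there are at most $2M\int|U|\,dt+o(N)$ rings between leaves and $U$. By the choice of $M$ and $\Delta$, it follows that $H\ge qN/2-M|U|$. Now \eqref{eq:drift} and \eqref{eq:leaves} give
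$$\hbox{drift of }a\ \ge\ \mu M(m+q/4-a)-\mu M|U|/n .$$
Since $q/4\ge4\sigma$, Lemma~\ref{standard}(b) yields
$$a\ge m+4\sigma-\frac{C_\mu M^2}{\sigma^2\Delta}-o(1)\ge m+3\sigma .$$
Therefore $a$ does not fall below $m+2\sigma>\epsilon$ by time $T$.

\emph{The origin moves.} Suppose that $|x_0-m|\le\sigma/2$ throughout $[t_k,T]$. At each such time, a path of length at most $2L$ joins the origin to a core vertex above $\epsilon$. The function $\min(d_I,\sigma-\delta)$ increases by at least $\sigma/2$ along it. Lemma~\ref{energy}(b) gives $D_I(G^k)\ge\sigma^2/(8L)$, and so
$$\int_{t_k}^TD_I(G^k)\,dt\ge\frac{\xi^2\sigma^2KN}9>\frac{5N}\mu .$$
This contradicts \eqref{eq:budget}.
\end{proof}

Although the origin keeps moving, it stays close to its neighbors.

\begin{lemma}[smoothing]\label{smoothing}
Fix an edge $(u,v)$ of $G$ and $\gamma>0$. With high probability, the $k$th process satisfies $|x_u(t)-x_v(t)|\le\gamma$ for all $t\in[2t_k,L_{k+1}]$.
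\end{lemma}

\begin{proof}
Consider the linear process on $G^{k-1}$, in which every ring causes an averaging move. After this process has run for time $s$, the difference $x_u-x_v$ is a linear combination of its starting values. By time reversal, the coefficient vector has the law of $\nu(s)$, the linear process started from $\one_u-\one_v$. This is the duality in~\cite{Hag}. We claim that for $s=t_k+1$ and every $r$,
\begin{equation}\label{eq:dual}
\mathbb P(\|\nu(s)\|_1>\gamma)=O(L^{-r}).
\end{equation}

Write $\nu_i=\sum_jF(i,j)$ for an antisymmetric flow $F$. Initially $F$ is the unit flow on $(u,v)$, and a ring of $(i,j)$ adds $\mu(\nu_j-\nu_i)$ to $F(i,j)$. Let $V=\|\nu\|_2^2$ and $Z=V+\sum_{\rm edges}F^2$. A ring of $(i,j)$ decreases $V$ by at least $\mu(\nu_j-\nu_i)^2$, so the change in $Z$ is at most $2\mu F(i,j)(\nu_j-\nu_i)$. Summing over the edges shows that the drift of $Z$ is at most $-2\mu V$. The squared jump of $Z$ is at most $CZ(\nu_j-\nu_i)^2$, and the sum of $(\nu_j-\nu_i)^2$ over all rings is at most $2/\mu$. Thus the martingale part of $Z$ has quadratic variation at most $C\sup Z$. For the process stopped when $Z$ first exceeds a given level, the Burkholder-Davis-Gundy inequality gives
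$$\E\Big(\sup Z+\int V\,dt\Big)^r\le C_r\big(1+\E(\sup Z)^{r/2}\big).$$
Letting the level tend to infinity, we see that $\int_0^\infty V\,dt$ has finite moments of all orders. Since $V$ is nonincreasing, the moments of $sV(s)$ are bounded uniformly in $k$.

There are at most $Cs^{3/5}$ vertices of height at most $s^{3/5}$. They contribute at most $Cs^{-1/5}\sqrt{sV(s)}$ to $\|\nu(s)\|_1$. The expected contribution of the other vertices is bounded by the probabilities that random walks from $u$ and $v$, with rate $\mu$ per edge, are above height $s^{3/5}$ at time $s$. For these walks, $\cosh(\text{height}/\sqrt s)$ has expectation at most $C$ at time $s$, so the probabilities are at most $C\exp(-s^{1/10})$. Markov's inequality proves \eqref{eq:dual}.

For an integer $j\in[2t_k,L_{k+1}]$, start the linear process at time $j-t_k$ from the current opinions. The coefficient vector of $x_u-x_v$ changes only at rings of edges at $u$ or $v$. As in~\cite{EPP}, the strong Markov property then shows that its $\ell^1$ norm exceeds $\gamma$ somewhere in $[j,j+1]$ with probability at most a constant times \eqref{eq:dual}. By Lemmas~\ref{low}(b) and~\ref{standard}(c), with high probability each of these linear processes agrees with the $k$th process at $u$ and $v$ up to time $\min(j+1,L_{k+1})$. A union bound over $j$ completes the proof.
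\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:pair}]
The times $t_k$ and $T$ are below $L_{k+1}/4$, up to which we may compare the $k$th process with the model on $G$. By the Borel-Cantelli lemma, each of our high probability events almost surely occurs for all large $k$. The intervals $[2t_k,L_{k+1}/4]$ cover all large times, so Lemma~\ref{smoothing} and connectedness give weak consensus. Lemma~\ref{calm}, applied with a sequence $\delta\downarrow0$, gives $x_0(t_k)\to m$. Lemma~\ref{hot} gives $\limsup_t|x_0(t)-m|\ge\sigma/2$. By weak consensus, both statements hold at every vertex.
\end{proof}

We turn to the synchronous HK model, with $c$ and $p$ as in Theorem~\ref{Thm:group}. Let $L_k=2^{100^k}$. Let $G'$ be the subgraph of the ladder induced by the vertices $(i,0)$ with $i\ge0$ and the vertices $(i,1)$ with $L_k\le i<L_{k+1}$ for some odd $k$. Thus $G'$ alternates between stretches of path and of ladder. Below, $C$ and $C'$ denote absolute constants. The first part of the next lemma is an analogue of the path preserving lemma in~\cite{inf}.

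\begin{lemma}[edge preserving]\label{opening}
On $\Z$, on the ladder and on $G'$, an open edge remains open. If $p$ is small enough, then for integers $\ell\ge1/p$ each edge is blocked at time $\ell^2$ with probability at most $\exp(-p^2\ell/C)$.
\end{lemma}

\begin{proof}
Degrees are at most three. If $(i,j)$ is open and $s=x_i+x_j$, then both updated opinions lie in $[s/4,(s+2)/4]$, so the edge remains open.

Fix an edge $e$, and let $\rho_i=\exp(-r_i/\ell)$, where $r_i$ is the horizontal distance from $i$ to $e$. Let $\varphi_i=(x_i-c)^2$ and $D_i=\sum_{j\in\mathscr N_i}(x_j-x_i)^2$. Let $b_i$ be the number of blocked edges at $i$, and put
$$Z=\sum_i\rho_i(|\mathscr N_i|\varphi_i+b_i).$$
The updated opinion $x_i^\star$ satisfies $|\mathscr N_i|(x_i^\star-c)^2\le\sum_{j\in\mathscr N_i}\varphi_j-D_i/4$. The opening of an edge does not increase $Z$. Hence
\begin{align*}
Z(t+1)-Z(t)&\le-\sum_{\text{open }(i,j)}(\rho_i-\rho_j)(\varphi_i-\varphi_j)-\frac14\sum_i\rho_iD_i\\
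&\le\frac C{\ell^2}Z(t)-\frac18\sum_i\rho_iD_i .
\end{align*}
Moreover, $Z(0)\le4\sum_i\rho_i\one\{x_i(0)\ne c\}$. By Hoeffding's inequality, outside an event of the stated probability,
$$\max_{t\le\ell^2}Z(t)+\sum_{t<\ell^2}\sum_i\rho_iD_i(t)\le Cp\ell .$$

Let $\theta=\epsilon-c$. By this bound, at each time $t\le\ell^2$ some vertex within distance $C'p\ell/\theta^2\le\ell$ of $e$ has $|x_i-c|\le\theta/2$. If $e$ is blocked at time $\ell^2$, then it is blocked at all earlier times. The function $\min(|x-c|,\theta)$ equals $\theta$ at both ends of every blocked edge. By the Cauchy-Schwarz inequality along a path from $e$ to the vertex just found, $\sum_i\rho_iD_i(t)\ge\theta^4/(C'p\ell)$ for all $t<\ell^2$. For small $p$, this contradicts the last display.
\end{proof}

\begin{lemma}[two different limits]\label{limits}
For small $p$, the expected opinion converges to a limit $m_2$ on $\Z$ and to a limit $m_3>m_2$ on the ladder.
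\end{lemma}

\begin{proof}
Let $d\in\{2,3\}$ be the degree, fix a vertex $o$, and let $\tau_e$ be the first time that the edge $e$ is open. Each edge is reversed by an automorphism, so
$$\E\big[|\mathscr N_o(t)|\,x_o(t+1)\big]=\E\sum_{j\in\mathscr N_o(t)}x_j(t)=\E\big[|\mathscr N_o(t)|\,x_o(t)\big].$$
Thus $\E[|\mathscr N_o|x_o]$ changes only through the opening of edges. By Lemma~\ref{opening}, $\E x_o(t)$ converges to
$$m_d=\E x_o(0)+\frac1{d+1}\sum_{e\ni o}\E[x_o(\tau_e)-x_o(0)].$$
An edge is initially blocked with probability $p^2/2$, and its two orientations are equally likely. Apart from an event of probability $O(p^3)$, all other neighbors of its ends then start at $c$. In that case $\tau_e=1$ and $x_o(1)=(x_o(0)+(d-1)c)/d$. Therefore, as $p\to0$,
$$m_d=\E x_o(0)+\frac{d-1}{d+1}\Big(c-\frac12\Big)\frac{p^2}2+O(p^3),$$
which proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:group}]
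We use the graph $G'$ and write $o=(0,0)$. Let $P$ be the transition matrix of the walk that moves to a uniformly chosen vertex of the closed neighborhood, and let $u=u(t)=\lceil\log^2t\rceil^2$. By Lemma~\ref{opening} and the Borel-Cantelli lemma, almost surely for all large $t$, all edges within distance $2t$ of $o$ are open from time $u$ on. So for each $i$ and all large $t$,
\begin{equation}\label{eq:linear}
x_i(t)=\sum_jP^{t-u}(i,j)\,x_j(u).
\end{equation}
The walk is irreducible, aperiodic and recurrent. For such chains, Orey's theorem~\cite{Orey} gives $\|P^s(i,\cdot)-P^s(i',\cdot)\|_1\to0$ for all $i,i'$. This proves weak consensus.

Now take $i=o$ and $t=L_{k+1}/4$. Since $G'$ is infinite, connected and of bounded degree, $\max_jP^s(o,j)\le C/\sqrt s$; see~\cite[Section 14]{Woess}. Hence the vertices with first coordinate at most $L_k+u+1$ have total weight $o(1)$ in \eqref{eq:linear}. Up to time $u$, each remaining opinion in the sum evolves as on $\Z$ if $k$ is even, and as on the ladder if $k$ is odd. So the expectation of the right side of \eqref{eq:linear} tends to $m_2$ along even $k$ and to $m_3$ along odd $k$.

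The variables $x_j(u)$ are independent at distances above $2u$, so the variance of the right side is at most $Cu/\sqrt t$. This is summable in $k$. Thus $x_o(L_{k+1}/4)$ almost surely tends to $m_2$ along even $k$ and to $m_3$ along odd $k$. By Lemma~\ref{limits} and weak consensus, no opinion converges.
\end{proof}

\section{Statements and Declarations}
\subsection{Data availability}
This work is theoretical and involves no data.

\end{document}
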